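# The exact phase transition of $L_1/L_2$ sparse signal recovery at linear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian measurements are needed to recover a sparse signal by global minimization of the ratio $\ell_1/\ell_2$, when the sparsity and the number of measurements are proportional to the dimension. The signal has i.i.d. entries of finite variance, and the minimization may be restricted to a Euclidean ball. The threshold is given by a variational formula of Parisi type. Above it, with high probability, noiseless recovery is exact and the elliptically constrained and fractional penalty models are stable under noise. Below it, the signal is not a minimizer. We also find the limit of the smallest $\ell_1/\ell_2$ ratio in the kernel of a Gaussian matrix, and prove that it is strictly larger than Gordon's bound. With a sufficiently tight ball, the threshold lies strictly below the Donoho–Tanner curve. Without the ball it can lie strictly above.

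## 1 Introduction

In compressed sensing one observes $b=Ax_0+e$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $x_0$ is sparse. For $\ell_1$ minimization with a Gaussian matrix, the required number of measurements is known exactly. Suppose that $x_0$ has $\rho n$ nonzero entries, $e=0$ and $m/n\to\delta$. Recovery succeeds above, and fails below, the Donoho–Tanner curve [2, 7]
$$\delta_{\rm DT}(\rho)=\min_{t\ge0}\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\},\qquad g\sim N(0,1).$$

The scale-invariant ratio $\ell_1/\ell_2$ has been put forward as an improvement on the $\ell_1$ norm [17, 22, 24]. Its infimum need not be attained, so Zhang, Liu and Li [25] added a ball constraint. With the radius written as $d\sqrt n$, their model is
$$\min\Big\{\frac{\|x\|_1}{\|x\|_2}:\ \|Ax-b\|_2\le\epsilon,\ 0<\|x\|_2\le d\sqrt n\Big\}.\tag{1}$$
They also introduced the penalty model
$$\min\Big\{\frac{\lambda\|x\|_1+\frac12(\|Ax-b\|_2-\epsilon)_+^2}{\|x\|_2}:\ 0<\|x\|_2\le d\sqrt n\Big\},\tag{2}$$
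and gave algorithms that converge to its stationary points. The choice $d=\infty$, $\epsilon=0$ in (1) is the usual $\ell_1/\ell_2$ model.

The evidence that these models improve on $\ell_1$ is largely numerical. The published recovery theorems that we know of give sufficient conditions, with constants that are not sharp [21, 23]. For the nonconvex log-sum penalty, thresholds have been predicted by the replica method [13]. The obstacle to a proof is nonconvexity: Gordon's inequality [9] gives a one-sided bound, and its converse requires a convex problem [20]. The same obstacle arises for the smallest $\ell_1/\ell_2$ ratio in $\ker A$, whose order $\sqrt n$ goes back to Kashin [11].

This paper finds the counterpart of the Donoho–Tanner curve for $\ell_1/\ell_2$. For Gaussian matrices and i.i.d. signals, the contributions are as follows.

(i) We give the exact threshold $\delta_\star$ of noiseless recovery by (1), for every signal law of finite variance and every $d\in(\sigma,\infty]$, where $\sigma^2$ is the second moment of an entry. Above $\delta_\star$, both (1) and (2) are stable under noise (Theorem 1).

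(ii) We determine the limit of $n^{-1/2}\min_{h\in\ker A}\|h\|_1/\|h\|_2$, and show that Gordon's bound is strictly smaller for every $\delta\in(0,1)$ (Theorem 2).

(iii) We show that the ball affects the comparison with $\ell_1$. For every signal law, $\delta_\star<\delta_{\rm DT}$ when $d$ is close enough to $\sigma$. For some laws, $\delta_\star=1$ when $d=\infty$ (Theorem 3).

These statements concern global minimizers, which are hard to compute in the worst case [4, 19]. We do not prove that a particular algorithm reaches $\delta_\star$.

The proof treats $\ker A$ as a spherical perceptron. The free energy formula for that model was predicted in [8, 10], and a version for projection pursuit was conjectured in [12]. It is a tool here and we claim no priority for it, but we prove the version that we need. Our upper bound adapts Mourrat's contact-point argument [14], and our lower bound follows the Aizenman–Sims–Starr scheme [1]. Related bounds are matched for Ising models in [5]. Two further difficulties are specific to $\ell_1/\ell_2$: the objective is not a sum over coordinates, and a vanishing fraction of the coordinates can carry a fixed part of the $\ell_2$ norm.

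Section 2 collects preliminaries and section 3 states the results. Section 4 treats Lipschitz objectives, and section 5 passes to the ratio. The main theorems are proved in section 6.

## 2 Notation and preliminaries

For $x\in\mathbb R^n$ and $\phi:\mathbb R\to\mathbb R$, put
$$|x|_1=\|x\|_1/n,\qquad |x|_2=\|x\|_2/\sqrt n,\qquad \bar\phi(x)=\tfrac1n\textstyle\sum_i\phi(x_i).$$
The letter $g$ denotes a standard Gaussian scalar or vector, and $dy$ is the uniform probability measure on the unit sphere. "W.h.p." means with probability tending to one. Constants $C$ do not depend on the dimension and may change from line to line.

Throughout, $x_0$ has i.i.d. entries distributed as $X$, with $\mathbb EX^2<\infty$. The matrix $A$ is independent of $x_0$, has i.i.d. $N(0,1)$ entries, and $m/n\to\delta\in(0,1)$. We use three standard facts.

- The extreme singular values of an $n\times N$ Gaussian matrix with $N\asymp n$ are $|\sqrt n\pm\sqrt N|+o(\sqrt n)$ w.h.p.
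- (Gordon [9].) If $T_n\subset\mathbb S^{n-1}$ and $\limsup n^{-1/2}\,\mathbb E\sup_{h\in T_n}g\cdot h<\sqrt\delta$, then $\ker A$ misses $T_n$ w.h.p.
- ([2].) If $\mathcal C_n$ is a closed convex cone with polar $\mathcal C_n^\circ$ and $\liminf n^{-1}\mathbb E\,{\rm dist}^2(g,\mathcal C_n^\circ)>\delta$, then $\ker A\cap\mathcal C_n\ne\{0\}$ w.h.p.

### 2.1 The Parisi recursion

A *profile* of length $\tau>0$ is a nondecreasing, right-continuous function $\zeta:[0,\tau)\to[0,\infty)$ with finitely many values. Given $\psi:\mathbb R\to\mathbb R$, set $f(\tau,\cdot)=\psi$. Going backwards, on each interval $[t',t'')$ where $\zeta$ is constant, define
$$f(t,z)=\frac1{\zeta(t)}\log\mathbb E\exp\big(\zeta(t)f(t'',z+\sqrt{t''-t}\,g)\big),$$
with a plain expectation when $\zeta(t)=0$. For $c>0$ let
$$V_\zeta(\psi)=\mathbb Ef(0,X),\qquad \Gamma(t)=c+\int_t^\tau\zeta,\qquad S(c,\zeta)=\frac12\int_0^\tau\frac{dt}{\Gamma(t)},$$
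$$\phi^c(z)=\sup_x\Big\{\phi(x)-\frac{(x-z)^2}{2c}\Big\}.$$
The functional $V_\zeta(\psi)$ is nondecreasing in $\psi$ and in $\zeta$. For $X=0$ and $\psi(z)=-z^2/(2c)$, Gaussian integration gives $V_\zeta(\psi)=-S(c,\zeta)$.

Let $\psi$ be $\ell$-Lipschitz, so that $|f_z|\le\ell$. Let $dZ_t=\zeta(t)f_z(t,Z_t)\,dt+dB_t$ with $Z_0=X$ and $B$ a Brownian motion. The transitions of $Z$ are the tilted Gaussian kernels of the recursion, and $f_z(t,Z_t)$ is a martingale. For Lipschitz $\varphi$ and a profile $\zeta'$, differentiating the recursion at $s=0$ gives the standard formulas (see [3])
$$\frac{d}{ds}V_\zeta(\psi+s\varphi)=\mathbb E\varphi(Z_\tau),\qquad 0\le\frac{d^2}{ds^2}V_\zeta(\psi+s\varphi)\le\|\zeta\|_\infty\,\mathbb E\,{\rm Var}(\varphi(Z_\tau)\mid X),\tag{3}$$
$$\frac d{ds}V_{\zeta+s(\zeta'-\zeta)}(\psi)=\frac12\int_0^\tau(\zeta'-\zeta)(t)\,\mathbb Ef_z(t,Z_t)^2\,dt.\tag{4}$$

When $\tau=1$ and $\zeta\le1$, a profile is the distribution function of a probability measure on $[0,1]$. By (4), $V_\zeta(\psi)$ extends continuously to the set $\mathcal Z$ of all such distribution functions, which is compact in $L^1$. Since $\mathbb Ef_z(t,Z_t)^2$ is nonnegative and nondecreasing in $t$, (4) also shows that
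$$\int_t^1\zeta'\le\int_t^1\zeta\ \text{ for all }t\quad\Longrightarrow\quad V_{\zeta'}(\psi)\le V_\zeta(\psi).\tag{5}$$

### 2.2 Cascades and the Ghirlanda–Guerra identities

Fix $0=\zeta_0<\zeta_1<\dots<\zeta_k<\zeta_{k+1}=1$, and let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle probability cascade with these parameters. Write $\alpha|j$ for the ancestor of $\alpha$ at depth $j$, and $\alpha\wedge\alpha'$ for the depth of the last common ancestor. Put independent Gaussian marks on the non-root nodes. Let $Y_\alpha$ be a fixed function of the marks along the path to $\alpha$, with $\mathbb Ee^{Y_\alpha}<\infty$. We use the following facts from [16, Chapters 2 and 4].

**(C1)** The mean of $\log\sum_\alpha v_\alpha e^{Y_\alpha}$ is obtained by applying $\zeta_j^{-1}\log\mathbb E\exp(\zeta_j\,\cdot)$ to the marks at depths $j=k,\dots,1$ in turn. Its variance is bounded in terms of the $\zeta_j$ alone.

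**(C2)** For two samples from the weights proportional to $v_\alpha e^{Y_\alpha}$, the averaged probability of $\{\alpha\wedge\alpha'\ge j\}$ is $1-\zeta_j$.

Now let $\langle\cdot\rangle$ denote the average over independent samples $y^1,y^2,\dots$ from a random probability measure on a unit sphere, and put $R_{ll'}=y^l\cdot y^{l'}$. A sequence of such measures *satisfies GG* if
$$j\,\mathbb E\langle\Psi R_{1,j+1}^p\rangle-\mathbb E\langle\Psi\rangle\,\mathbb E\langle R_{12}^p\rangle-\sum_{l=2}^j\mathbb E\langle\Psi R_{1l}^p\rangle\to0$$
for all $j\ge2$, $p\ge1$ and continuous functions $\Psi$ of $(R_{ll'})_{l,l'\le j}$. Panchenko's ultrametricity theorem has the following consequence [16, Theorems 2.13–2.17].

**(C3)** Under GG, every subsequential limit of the overlap array has $R_{12}\ge0$. If $R_{12}$ has distribution function $\zeta\in\mathcal Z$, the array is the limit in law of the cascade overlap arrays of any finitely supported approximations of $\zeta$.

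**Lemma 1.** *Assume GG, and suppose that the law of $R_{12}$ converges, with limiting distribution function $\zeta$. Let $\phi$ be bounded and Lipschitz, and let $X_i,g_i,g$ be independent of the measure and of each other. For fixed $K$ and $\eta>0$,*
$$\mathbb E\log\Big\langle\exp\sum_{i\le K}\phi(X_i+g_i\cdot y)\Big\rangle\to KV_\zeta(\phi),\qquad \mathbb E\log\big\langle e^{-(g\cdot y)^2/2\eta}\big\rangle\to-S(\eta,\zeta).$$

*Proof.* The first average lies in a compact subset of $(0,\infty)$, where $\log$ is a uniform limit of polynomials. Its moments are expectations of continuous functions of finitely many overlaps. By (C3) the limit can therefore be computed on cascades, where (C1) gives $KV_\zeta(\phi)$.

For the second limit, add $\nu>0$ to the weight. By Jensen's inequality, the error is at most $\mathbb E\log(1+\nu e^{\langle(g\cdot y)^2\rangle/2\eta})$. This tends to zero with $\nu$, uniformly in the measure, because $\mathbb E\langle(g\cdot y)^2\rangle^2\le3$. The first argument now applies. ∎

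## 3 The recovery threshold

For the recovery results, assume $\rho=\mathbb P(X\ne0)\in(0,1)$ and put
$$\sigma=(\mathbb EX^2)^{1/2},\qquad \mu=\mathbb E|X|/\sigma,\qquad d\in(\sigma,\infty].$$
In the spirit of the parametric approach of [25], we replace the ratio by the family
$$\phi_\theta(x)=\theta x^2-|x|,\qquad\theta\ge0.$$
For $2\theta c<1$, the maximizer that defines $\phi_\theta^c$ is a dilated soft thresholding, and
$$\phi_\theta^c(z)=\frac{(|z|-c)_+^2}{2c(1-2\theta c)}-\frac{z^2}{2c}.$$
Let $\mathcal A_\tau$ be the set of triples $(\theta,c,\zeta)$ with $\theta\ge0$, $c>0$, $\zeta$ a profile of length $\tau$, and $2\theta\,\Gamma(0)<1$. Let $\chi(\theta)=\inf_{0\le u\le d}(\theta u^2-\mu u)$, which lies in $[-\infty,0)$. Define
$$\delta_{\rm loc}=\inf_{t\ge0}\big\{\rho+t^2(\rho-\mu^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\big\},$$
$$\delta_{\rm far}=1-\inf_{\tau>0}\ \sup_{(\theta,c,\zeta)\in\mathcal A_\tau}\frac{\chi(\theta)-V_\zeta(\phi_\theta^c)}{S(c,\zeta)},\qquad \delta_\star=\max\{\delta_{\rm loc},\delta_{\rm far}\}.$$
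Letting $c\to0$ with $\zeta=0$ shows that the supremum is nonnegative, so $\delta_\star\le1$.

**Theorem 1.** *The following statements hold.*

*(i) If $\delta>\delta_\star$, there are $c_0,C>0$ such that w.h.p., for all $x$ with $\|x\|_2\le d\sqrt n$,*
$$\|x\|_1-\frac{\|x_0\|_1}{\|x_0\|_2}\|x\|_2\ \ge\ c_0\sqrt n\,\|x-x_0\|_2-C\|A(x-x_0)\|_2.\tag{6}$$
*In particular, $x_0$ is w.h.p. the unique solution of (1) when $b=Ax_0$ and $\epsilon=0$. Whenever $\|b-Ax_0\|_2\le\epsilon$, every solution of (1) lies within Euclidean distance $C\epsilon/\sqrt n$ of $x_0$, and every solution of (2) lies within $C(\epsilon+\lambda)/\sqrt n$.*

*(ii) If $\delta<\delta_\star$, $b=Ax_0$ and $\epsilon=0$, then w.h.p. some feasible point of (1) has a strictly smaller ratio than $x_0$.*

The same functional, with no signal, describes the kernel.

**Theorem 2.** *In probability, $\min_{0\ne h\in\ker A}|h|_1/|h|_2\to\mathsf K(\delta)$, where*
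$$\mathsf K(\delta)^2=\sup_{(\theta,c,\zeta)\in\mathcal A_1}-4\theta\,\big[V_\zeta(\phi_\theta^c)+(1-\delta)S(c,\zeta)\big]$$
*and $V_\zeta$ is computed with $X=0$. For every $\delta\in(0,1)$, this limit strictly exceeds Gordon's bound:*
$$\mathsf K(\delta)>\max_{c>0}\frac{\sqrt\delta-\sqrt{\mathbb E(|g|-c)_+^2}}{c}.\tag{7}$$

**Theorem 3.** *The following statements hold.*

*(i) For every law of $X$ as above, there is $d_0>\sigma$ such that $\delta_\star<\delta_{\rm DT}(\rho)$ for all $d\in(\sigma,d_0]$.*

*(ii) If $d=\infty$ and $\mu>\sqrt{2/\pi}$, then $\delta_\star=1>\delta_{\rm DT}(\rho)$.*

Item (ii) applies, for example, when the nonzero entries have equal magnitude and $\rho>2/\pi$. The scale $\sigma$ in Item (i) can be estimated from noiseless data, since $\|Ax_0\|_2^2/(mn)\to\sigma^2$.

## 4 Lipschitz objectives on a random subspace

In sections 4 and 5, $X$ is any variable of finite variance, possibly zero. Let $G$ be an $n\times N$ standard Gaussian matrix independent of $x_0$, with $N/n\to\kappa\in(0,\infty)$. Put
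$$\mathcal X_\tau=x_0+\sqrt\tau\,G\,\mathbb S^{N-1}.$$
When $N=n-m$, the range of $G$ has the law of $\ker A$.

We begin at positive temperature, with $\tau=1$. For $\zeta\in\mathcal Z$ let $\Sigma_\eta(\zeta)=S(\eta,\zeta)-S(\eta,1)$. As $\eta\downarrow0$, this increases to
$$\Sigma(\zeta)=\frac12\int_0^1\Big(\frac1{\int_t^1\zeta}-\frac1{1-t}\Big)dt\ \ge\ 0.$$

**Proposition 1.** *For Lipschitz $\phi$, in probability,*
$$\frac1n\log\int e^{n\bar\phi(x_0+Gy)}\,dy\ \to\ F(\phi):=\inf_{\zeta\in\mathcal Z}\{V_\zeta(\phi)+\kappa\Sigma(\zeta)\}.$$

Rounding a measure down to a fine grid does not increase $\Sigma$ and changes $V_\zeta$ little. Hence the infimum may be restricted to measures with finitely many atoms, all smaller than $1$.

We may also assume that $\phi$ is smooth with compactly supported derivative. Indeed, there is such a $\tilde\phi$ with the same Lipschitz constant $\ell$ and $|\phi-\tilde\phi|(z)\le\eta(1+z^2)$. The left side changes by at most $C\eta$ w.h.p., since $\|G\|\le C\sqrt n$. The right side changes by at most $C\eta$, by (3) and the bound $|Z_1|\le|X|+|B_1|+\ell$.

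### 4.1 A perturbed model

Let $M$ be Poisson with mean $aN$. Let $W_p(y)=g^{(p)}\cdot y^{\otimes p}$ for independent standard Gaussian tensors $g^{(p)}$, and put $e_N=N^{2/5}$. For $u\in[0,3]^{\mathbb N}$ define
$$\mathcal H(y)=\sum_{i\le M}\phi(X_i+g_i\cdot y)+e_N\sum_{p\ge1}2^{-p}u_pW_p(y).$$
Attach independent standard Gaussian vectors $z_{\alpha|j}\in\mathbb R^N$ to all nodes of a cascade, including the root. For $h\in[0,\infty)^{k+1}$ let
$$\hat F_N(a,h,u)=\frac1N\log\sum_\alpha v_\alpha\int\exp\Big(\mathcal H(y)+\sqrt N\sum_{j=0}^k\sqrt{h_j}\,z_{\alpha|j}\cdot y\Big)dy.$$
Write $F_N=\mathbb E\hat F_N$, and $\langle\cdot\rangle$ for the associated Gibbs average. Uniformly for bounded $(a,h)$,
$$|\partial_{u_p}F_N|\le C4^{-p}N^{-1/5},\qquad \mathbb E|\hat F_N-F_N|\le CN^{-1/2}.\tag{8}$$
The first bound is Gaussian integration by parts. For the second, apply (C1) conditionally on $\mathcal H$ and the root mark. The conditional mean of $N\hat F_N$ has variance $O(N)$, by the Gaussian and Poisson Poincaré inequalities.

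Since $\phi$ is bounded, replacing $M$ by $n$ costs $o(1)$ when $a=1/\kappa$. So it suffices to prove that $F_N(1/\kappa,0,0)\to F(\phi)/\kappa$.

Put $v=N^{-1/4}$. Call $u\in[1,2]^{\mathbb N}$ *regular* if, in each coordinate $u_p$ separately,
$$F_N''(u_p)\le2,\qquad F_N(u_p+v)+F_N(u_p-v)-2F_N(u_p)\le2v^2.\tag{9}$$

**Lemma 2.** *Along any sequence with bounded $(a,h)$ and regular $u$, the $y$-marginals of the Gibbs measures satisfy GG.*

*Proof.* The first bound in (9) gives $\mathbb E\langle|W_p-\langle W_p\rangle|\rangle\le C_pN^{1/2}/e_N$. Both $\hat F_N$ and $F_N$ are convex in $u_p$. Comparing their derivatives with difference quotients, we obtain from (8) and (9) that
$$\mathbb E|\hat F_N'-F_N'|\le2v+CN^{-1/2}/v\le CN^{-1/4}.$$
Since $\hat F_N'=2^{-p}e_N\langle W_p\rangle/N$, it follows that
$$\mathbb E\big\langle|W_p-\mathbb E\langle W_p\rangle|\big\rangle\le C_pN^{3/4}/e_N=o(e_N).$$
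Thus $\mathbb E\langle\Psi W_p(y^1)\rangle-\mathbb E\langle\Psi\rangle\mathbb E\langle W_p\rangle=o(e_N)$. Integrating by parts and dividing by $2^{-p}u_pe_N$ gives GG. ∎

### 4.2 The upper bound

Let $\zeta\in\mathcal Z$ have atoms $q_0<\dots<q_k<1$ with masses $\zeta_{j+1}-\zeta_j$. Use the cascade with these parameters, and put
$$Q_j=1-\sum_{i\ge j}(\zeta_{i+1}-\zeta_i)q_i.$$

**Lemma 3.** *Uniformly for bounded $h$ and all $u$, we have $F_N(0,h,u)\le\Sigma(\zeta)+\frac12\sum_jh_jQ_j+o(1)$.*

*Proof.* By (8) we may take $u=0$. Let $\omega(x)=x-1-\log x$ and $\gamma_j=\int_{q_j}^1\zeta$. For $j\ge1$ let $w_j=1/\zeta_j-1/\zeta_{j+1}$. Note that $\gamma_j=Q_j-\zeta_jq_j=Q_{j+1}-\zeta_{j+1}q_j$. Summation by parts gives $Q_0=\gamma_0$ and
$$2\Sigma(\zeta)=\omega(1/\gamma_0)+\sum_{j\ge1}w_j\,\omega(\gamma_j/\gamma_0),\qquad \frac{Q_j}{\zeta_j}=1+\sum_{i\ge j}w_i\gamma_i\quad(j\ge1).\tag{10}$$

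Set $D_0=1/\gamma_0\ge1$ and $D_j=D_{j-1}+\zeta_jh_j$. The integral $\int e^{rz\cdot y}dy$ increases with $r\ge0$. Comparing with the Gaussian vector $g/\sqrt{D_k}$, we get
$$\int e^{\sqrt Nz\cdot y}dy\le\frac{e^{\|z\|_2^2/2D_k}}{\mathbb P(\|g\|_2^2\ge D_kN)}=\exp\Big(\frac{\|z\|_2^2}{2D_k}+\frac N2\omega(D_k)+o(N)\Big).$$
Insert this bound into the recursion (C1). The Gaussian integrals give
$$2F_N(0,h,0)\le\omega(D_k)+\frac{h_0}{D_0}+\sum_{j\ge1}\frac1{\zeta_j}\log\frac{D_j}{D_{j-1}}+o(1).$$
By (10), $\sum_{j\ge1}h_jQ_j=D_k-D_0+\sum_{j\ge1}w_j\gamma_j(D_j-D_0)$. Another summation by parts yields
$$2F_N(0,h,0)-\sum_{j\ge0}h_jQ_j\le\omega(D_0)+\sum_{j\ge1}w_j\Big[\log\frac{D_j}{D_0}-\gamma_j(D_j-D_0)\Big]+o(1).$$
Each bracket is largest at $D_j=1/\gamma_j$, where it equals $\omega(\gamma_j/\gamma_0)$. The lemma follows from (10). ∎

We now prove the upper bound in Proposition 1. Write $V=V_\zeta(\phi)$. Suppose that, for some $\eta>0$ and along a subsequence,
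$$F_N(1/\kappa,0,0)\ge(V+\eta)/\kappa+\Sigma(\zeta)+2\eta.$$
Maximize the upper semicontinuous function
$$\Delta_N=F_N(a,h,u)-a(V+\eta)-\tfrac12\sum_jh_jQ_j-\sum_p(u_p-\tfrac32)^2$$
over the compact set $[0,1/\kappa]\times[0,H]^{k+1}\times[0,3]^{\mathbb N}$. By (8), the maximum is at least $\Sigma(\zeta)+\eta>0$ for large $N$. A maximizer has three properties.

- It has $a>0$, by Lemma 3.
- It has $h_j<H$ for all $j$, if $H$ is a large enough constant. To see this, apply Lemma 3 with atoms $(1+q_j)/2$ and the same masses. This strictly decreases every $Q_j$. Since $F_N(a,h,u)\le F_N(0,h,u)+a\|\phi\|_\infty$, we get $\Delta_N\le C-C^{-1}\sum_jh_j+o(1)$, with $C$ independent of $H$.
- Its $u$ is regular. Indeed, (8) gives $\sum_p(u_p-\frac32)^2=o(1)$, and (9) then follows from maximality.

By Lemma 2, the Gibbs measures at the maximizers satisfy GG. Pass to a subsequence on which $R_{12}$ has limiting distribution function $\zeta^*$. Maximality in $a$ gives
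$$V+\eta\le\partial_aF_N=\mathbb E\log\langle e^{\phi(X+g\cdot y)}\rangle.$$
Hence $V_{\zeta^*}(\phi)\ge V+\eta$, by Lemma 1.

Next let $E_j=\{\alpha^1\wedge\alpha^2\ge j\}$. Integration by parts gives $\partial_{h_j}F_N=\frac12(1-\mathbb E\langle R_{12}1_{E_j}\rangle)$, also as a right derivative at $h_j=0$. Maximality in $h_j$ therefore gives $\mathbb E\langle R_{12}1_{E_j}\rangle\ge1-Q_j$. By (C2), for every $t$ and $j$,
$$\mathbb E\langle(R_{12}-t)_+\rangle\ge\mathbb E\langle(R_{12}-t)1_{E_j}\rangle\ge\sum_{i\ge j}(\zeta_{i+1}-\zeta_i)(q_i-t).$$
Take the first $j$ with $q_j>t$, if there is one. In the limit we obtain $\int_t^1(1-\zeta^*)\ge\int_t^1(1-\zeta)$ for all $t$. Then (5) gives $V_{\zeta^*}(\phi)\le V$, a contradiction. Thus $\limsup F_N(1/\kappa,0,0)\le F(\phi)/\kappa$.

### 4.3 The lower bound

Take $h=0$ and $a=1/\kappa$. Let $P_N(t)=\mathbb E\log\int e^{\mathcal H}dy$ in dimension $N$, with $M$ Poisson of mean $t$. We bound the increment
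$$I_N(u)=P_{N+1}(aN+a)-P_N(aN).$$
Here $\langle\cdot\rangle$ denotes the Gibbs average of $P_{N+1}(aN)$.

Fix $\eta\in(0,1)$ and let $w(z)=e^{-z^2/2\eta}$. We claim that, uniformly in $u$,
$$P_{N+1}(aN)+\mathbb E\log\langle w(g\cdot y)\rangle\ \ge\ P_N(aN)+\mathbb E\log\int w(g\cdot y)\,dy-C\eta-o(1).\tag{11}$$
By rotation invariance, $g\cdot y$ may be replaced by $\xi s$, where $\xi=\|g\|_2$ and $y=(\sqrt{1-s^2}\,y',s)$. The left side is then $\mathbb E\log\int w(\xi s)e^{\mathcal H(y)}dy$.

Apply Jensen's inequality with $y'$ drawn from the Gibbs measure in dimension $N$, and $s$ drawn independently from its spherical law tilted by $w(\xi s)$. This gives (11), with the mean of $\mathcal H(y)-\mathcal H(y')$ as the error term. The spherical density of $s$ decreases in $|s|$, so under the tilted law $\mathbb Es^2\le\eta\,\mathbb E\xi^{-2}=\eta/(N-1)$.

To bound the error term, first average over the Gaussian entries that involve the last coordinate. Since $\phi'$ is smooth and compactly supported, the $i$th summand of $\mathcal H$ changes by at most $C(1+|X_i|)s^2$. These summands contribute $O(\eta)$ in total. The $p$th perturbation term changes by
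$$2^{-p}u_p\big(e_{N+1}(1-s^2)^{p/2}-e_N\big)W_p(y').$$
The mean Gibbs average of $W_p(y')$ is $O(e_N)$, by integration by parts. So the perturbation contributes $O(e_N^2/N)=o(1)$, which proves (11).

The integral term in (11) tends to $-\frac12\log(1+1/\eta)=-S(\eta,1)$. Along regular $u$, Lemmas 1 and 2 apply both to (11) and to the Poisson$(a)$ further summands in $P_{N+1}(aN+a)$. Hence
$$\liminf I_N(u)\ge\inf_{\zeta\in\mathcal Z}\{aV_\zeta(\phi)+\Sigma_\eta(\zeta)\}-C\eta.$$

Now draw $u$ uniformly from $[1,2]^{\mathbb N}$. The left sides in (9) are nonnegative. By (8), their means are at most $C4^{-p}N^{-1/5}$ and $C4^{-p}N^{-1/5}v^2$. Markov's inequality shows that $u$ is regular w.h.p. Also, (11) bounds $I_N$ from below uniformly. Average over $u$, sum the increments, and remove the perturbation by (8). This gives the same lower bound for $\liminf F_N(a,0,0)$.

Finally let $\eta\downarrow0$. Infima of an increasing family of continuous functions on the compact set $\mathcal Z$ converge to the infimum of the limit. This completes the proof of Proposition 1. ∎

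### 4.4 Maxima and attainable pairs

The passage to zero temperature below is similar to that in [6]. The differentiability argument is that of [15].

**Proposition 2.** *Fix $\tau>0$. The following statements hold.*

*(i) For Lipschitz $\phi$, in probability,*
$$\max_{x\in\mathcal X_\tau}\bar\phi(x)\to\mathcal P(\phi):=\inf_{c,\zeta}\{V_\zeta(\phi^c)+\kappa S(c,\zeta)\},$$
*where $c>0$ and $\zeta$ is a profile of length $\tau$.*

*(ii) For Lipschitz $\phi_1,\phi_2$, the function $\vartheta\mapsto\mathcal P(\vartheta_1\phi_1+\vartheta_2\phi_2)$ is the support function of a compact convex set $\mathcal K\subset\mathbb R^2$. Every open set that meets $\mathcal K$ contains w.h.p. a point $(\bar\phi_1(x),\bar\phi_2(x))$ with $x\in\mathcal X_\tau$.*

*Proof.* By Brownian scaling we may take $\tau=1$. We first prove Item (i). The map $y\mapsto\bar\phi(x_0+Gy)$ is $C$-Lipschitz w.h.p., and a cap of radius $\eta$ has measure at least $(\eta/3)^N$. So by Proposition 1 the maximum converges to $\lim_{\beta\to\infty}F(\beta\phi)/\beta$.

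For a profile $\zeta\le1$ and any $c>0$,
$$\frac{V_\zeta(\beta\phi)}\beta=V_{\beta\zeta}(\phi)\ge V_{\beta\zeta}(\phi^c)-\frac{c\ell^2}2,\qquad \frac{\Sigma(\zeta)}\beta\ge\frac{\Sigma_{c/\beta}(\zeta)}\beta=S(c,\beta\zeta)-\frac{\log(1+\beta/c)}{2\beta}.$$
Letting $\beta\to\infty$ and then $c\to0$ shows that the limit is at least $\mathcal P(\phi)$.

Conversely, fix $(c,\zeta)$. Let $\zeta_\beta$ equal $\zeta/\beta$ on $[0,1-c/\beta)$ and $1$ afterwards. Then $\Sigma(\zeta_\beta)/\beta\to S(c,\zeta)$. By Laplace's method, $\beta^{-1}\log\mathbb Ee^{\beta\phi(z+\sqrt{c/\beta}\,g)}\to\phi^c(z)$ uniformly in $z$. Hence $V_{\zeta_\beta}(\beta\phi)/\beta\to V_\zeta(\phi^c)$, and Item (i) follows.

For Item (ii), let $\Phi(\vartheta)=F(\vartheta_1\phi_1+\vartheta_2\phi_2)$. It is convex, as a limit of convex functions. By (3), it is also an infimum of functions whose second derivatives are locally uniformly bounded. So it is locally semiconcave, and therefore differentiable.

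Chernoff's bound and Proposition 1 now show that $(\bar\phi_1,\bar\phi_2)$ concentrates at $\nabla\Phi(\vartheta)$ under the Gibbs measure with parameter $\vartheta$. The closure $\mathcal K$ of the range of $\nabla\Phi$ is the closure of ${\rm dom}\,\Phi^*$, which is convex. Its support function is $\lim_{\beta\to\infty}\Phi(\beta\vartheta)/\beta$ [18, Theorems 13.3, 23.4 and 23.5]. ∎

## 5 From the parameterized problem to the ratio

Fix $\tau>0$. Since $\phi_\theta$ is not Lipschitz, we approximate it by $\phi_{\theta,L}(x)=\phi_\theta(x)-\theta(|x|-L)_+^2$. Define
$$\mathcal E_\kappa(\theta)=\inf\{V_\zeta(\phi_\theta^c)+\kappa S(c,\zeta):(\theta,c,\zeta)\in\mathcal A_\tau\}.$$
The next two lemmas remove the truncation, first in the formula and then in the random problem.

**Lemma 4.** *For $\theta\ge0$, $\mathcal P(\phi_{\theta,L})$ increases to $\mathcal E_\kappa(\theta)$ as $L\to\infty$.*

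*Proof.* Clearly $\mathcal P(\phi_{\theta,L})\le\mathcal E_\kappa(\theta)<\infty$, and we may assume $\theta>0$. Fix $\eta\in(0,1)$, and let $(c,\zeta)$ be $\eta$-optimal for $\mathcal P(\phi_{\theta,L})$.

Split a shift $D$ among the steps of the recursion, in proportion to their contributions to $\Gamma(0)$. The Gibbs variational inequality gives
$$V_\zeta(\phi_{\theta,L}^c)\ge\mathbb E\phi_{\theta,L}(X+\sqrt\tau g+D)-\frac{D^2}{2\Gamma(0)}.$$
With $D=0$, this bounds $S(c,\zeta)$ independently of $L$ and $\eta$. Taking $D$ large and then $L$ large, it also forces $2\theta\Gamma(0)<1+\eta$.

Multiply $(c,\zeta)$ by $(1-\eta)/(1+\eta)$. This does not increase the first term of the functional and increases $S$ by $O(\eta)$. We may therefore assume $2\theta\Gamma(0)\le1-\eta$.

For $L'>L$, let $f$ and $Z$ correspond to the terminal function $\phi_{\theta,L'}^c$. The function $\phi_{\theta,L'}(x)-\theta x^2$ is concave. Put $K(t)=(\frac1{2\theta}-\Gamma(t))^{-1}$, so that $K(t)\le2\theta/\eta$. Then $f(t,z)-K(t)z^2/2$ is concave in $z$. This follows by partial maximization at time $\tau$, and by Prékopa's theorem at each earlier step.

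Since $f(t,\cdot)$ is even, we get $zf_z\le2\theta z^2/\eta$. Itô's formula and Gronwall's inequality give
$$\mathbb E[Z_\tau^4\mid X]\le C(1+X^4),$$
with $C$ depending only on $\eta$ and $\tau$.

The first-order condition shows that the maximizer $x$ defining $\phi_{\theta,L'}^c(z)$ has $|x|\le|z|/(1-2\theta c)\le|z|/\eta$. By the convexity in (3),
$$V_\zeta(\phi_{\theta,L'}^c)-V_\zeta(\phi_{\theta,L}^c)\le\theta\,\mathbb E(|Z_\tau|/\eta-L)_+^2\le C\,\mathbb E\min\Big\{1+X^2,\frac{1+X^4}{L^2}\Big\}.$$
Let $L'\to\infty$, then $L\to\infty$, and finally $\eta\to0$. ∎

**Lemma 5.** *For $\theta\ge0$ and $\eta>0$, w.h.p. $\max_{x\in\mathcal X_\tau}\bar\phi_\theta(x)\le\mathcal E_\kappa(\theta)+\eta$.*

*Proof.* We use a reflection to spread out the largest coordinates. Since $\eta$ is arbitrary, it suffices to obtain an error $C\eta$.

Condition on $x_0$, and let $\mathcal M_L(G)=\max_{\mathcal X_\tau}\bar\phi_{\theta,L}$. On the rotation-invariant set $\{\|G\|\le C\sqrt n\}$, this function is $C/\sqrt n$-Lipschitz, uniformly in $L$. Apply Gaussian concentration to a Lipschitz extension. For any fixed family of at most $e^{\eta^2n/C}$ orthogonal matrices $O$, we obtain w.h.p.
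$$\mathcal M_L(OG)\le\mathcal M_L(G)+\eta\le\mathcal E_\kappa(\theta)+2\eta\quad\text{for all $O$ in the family}.\tag{12}$$
The second inequality is from Proposition 2.

Take a small $\nu\le\eta^2$. For each set $I$ of $\lceil\nu n\rceil$ coordinates, fix an $\eta$-net of the unit vectors supported on $I$. For each net point $w$, let $u$ be the normalized indicator of the first $\lceil\nu^2n\rceil$ coordinates, with its sign chosen so that $u\cdot w\le0$. Let $O$ be the reflection that exchanges $w$ and $u$.

There are at most $\binom n{\lceil\nu n\rceil}(3/\eta)^{\lceil\nu n\rceil}$ such reflections, so (12) applies when $\nu$ is small. For small $\nu$, it also holds w.h.p. that every restriction of $x_0$ to $3\nu n$ coordinates has $|\cdot|_2\le\eta$.

Let $x=x_0+v\in\mathcal X_\tau$. Write $v=z+s$, where $s$ consists of the $\lceil\nu n\rceil$ largest entries of $v$. Then $\|z\|_\infty\le C/\sqrt\nu$. Choose $w$ in the corresponding net with $\|s-\|s\|_2w\|_2\le\eta\|s\|_2$. We have $z\cdot w=0$, $|z\cdot u|\le C\sqrt{\nu n}$ and $\|w-u\|_2\ge\sqrt2$. Therefore
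$$\big|Ov-(z+\|s\|_2u)\big|_2\le C\eta,\qquad \big\|z+\|s\|_2u\big\|_\infty\le C/\nu.$$

Put $x'=x_0+Ov$. For a large enough constant $L$, the point $x'$ is within $C\eta$ of $[-L,L]^n$ in $|\cdot|_2$. Thus $\bar\phi_\theta(x')\le\bar\phi_{\theta,L}(x')+C\eta^2$.

The vector $x'-x$ has at most $3\nu n$ nonzero entries, and $|x'-x|_2\le C$. Hence $|x'-x|_1\le C\eta$, and
$$|x'|_2^2-|x|_2^2=\tfrac2n\,x_0\cdot(x'-x)=O(\eta).$$
So $\bar\phi_\theta(x)\le\mathcal M_L(OG)+C\eta$, and (12) completes the proof. ∎

We can now decide whether $\mathcal X_\tau$ contains a point with a small ratio.

**Proposition 3.** *Let $\mu>0$ and $d\in(0,\infty]$ be arbitrary, with $\chi$ defined as in section 3. Put $\Lambda(x)=|x|_1-\mu\min\{|x|_2,d\}$.*

*(i) If $\mathcal E_\kappa(\theta)<\chi(\theta)$ for some $\theta\ge0$, then $\min_{\mathcal X_\tau}\Lambda\ge\eta$ w.h.p., for some $\eta>0$.*

*(ii) If $\mathcal E_\kappa(\theta)>\chi(\theta)$ for all $\theta\ge0$, then $\min_{\mathcal X_\tau}\Lambda\le-\eta$ w.h.p., for some $\eta>0$.*

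*Proof.* For Item (i), let $u=\min\{|x|_2,d\}$. By Lemma 5, w.h.p. for all $x\in\mathcal X_\tau$,
$$\theta u^2-|x|_1\le\bar\phi_\theta(x)\le\chi(\theta)-\eta\le\theta u^2-\mu u-\eta.$$

For Item (ii), let $L\ge1$, and let $\mathcal K_L$ be the set of Proposition 2 for $\phi_1(x)=|x|$ and $\phi_2(x)=x^2-(|x|-L)_+^2$. Since $\bar\phi_2(x)\le|x|_2^2$, it suffices to show that some $\mathcal K_L$ meets the open convex set
$$\mathcal D=\{(a_1,a_2):a_2>0,\ a_1<\mu\min\{\sqrt{a_2},d\}\}.$$
Suppose that none does. For each $L$, separation gives $(\lambda_L,\theta_L)\ne0$ with
$$\max_{\mathcal K_L}(\theta_La_2-\lambda_La_1)\le\inf_{\mathcal D}(\theta_La_2-\lambda_La_1)\le0.$$
The infimum is finite, so $\lambda_L,\theta_L\ge0$. The set $\mathcal K_L$ contains $\nabla\Phi(0)$, the mean of $(\phi_1,\phi_2)(X+\sqrt\tau g)$. It follows that $\theta_L\le C\lambda_L$.

Normalize $\lambda_L=1$. The inequality becomes $\mathcal P(\phi_{\theta_L,L})\le\chi(\theta_L)$. Let $\theta$ be a limit point of the $\theta_L$. The left side is continuous in $\theta_L$ and increases with the truncation level, while $\chi$ is upper semicontinuous. Hence $\mathcal P(\phi_{\theta,L})\le\chi(\theta)$ for every $L$. Lemma 4 gives $\mathcal E_\kappa(\theta)\le\chi(\theta)$, a contradiction. ∎

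## 6 Proofs of the main results

From now on $N=n-m$ and $\kappa=1-\delta$, and we identify $\ker A$ with the range of $G$. Then $|Gy|_2\asymp\|y\|_2$ for all $y$, w.h.p. In the recovery problem, let $\mu_n=|x_0|_1/|x_0|_2$, which tends to $\mu$, and put
$$\Lambda_n(x)=|x|_1-\mu_n\min\{|x|_2,d\}.$$

### 6.1 Competitors near the signal

**Lemma 6.** *If $\delta>\delta_{\rm loc}$, there are $r_0,c_0>0$, independent of $d$, such that w.h.p. $\Lambda_n(x_0+h)\ge c_0|h|_2$ for all $h\in\ker A$ with $|h|_2\le r_0$. If $\delta<\delta_{\rm loc}$, then w.h.p. $x_0$ is not a local minimizer of the ratio on $x_0+\ker A$.*

*Proof.* Let $\gamma=\|x_0\|_1/\|x_0\|_2^2$ and $J(x)=\|x\|_1-\gamma\,x_0\cdot x$. Then $J$ is convex and $J(x_0)=0$. Let $T$ be the support of $x_0$. The subgradients of $J$ at $x_0$ equal $v_T={\rm sign}(x_0)-\gamma x_0$ on $T$, and have arbitrary entries in $[-1,1]$ elsewhere. Moreover $\|v_T\|_2^2/n\to\rho-\mu^2$.

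Hence $n^{-1}{\rm dist}^2(g,t\,\partial J(x_0))$ converges to the expression that defines $\delta_{\rm loc}$. The infimum over $t\ge0$ converges too. If $\rho>\mu^2$, this follows from convexity and coercivity in $t$. If $\rho=\mu^2$, then $v_T=0$ and the infimum is $\|g_T\|_2^2/n$.

Suppose $\delta>\delta_{\rm loc}$. A unit vector $h$ with $J'(x_0;h)\le\eta\sqrt n$ satisfies
$$g\cdot h\le{\rm dist}(g,t\,\partial J(x_0))+t\eta\sqrt n.$$
For suitable $t$ and small $\eta$, Gordon's theorem therefore gives $J(x_0+h)\ge\eta\sqrt n\|h\|_2$ on $\ker A$. For $x=x_0+h$ we have $\|x_0\|_2\|x\|_2\le x_0\cdot x+\frac12\|h\|_2^2$. Thus $\Lambda_n(x)\ge\eta|h|_2-\frac\gamma2|h|_2^2$, and $\gamma\to\mu/\sigma$.

Suppose $\delta<\delta_{\rm loc}$. By [2], w.h.p. some nonzero $h\in\ker A$ has $J'(x_0;h)\le0$. Since $J$ is piecewise linear, $x=x_0+sh$ satisfies $\|x\|_1\le\gamma\,x_0\cdot x$ for small $s>0$. As $Ax_0\ne0$, the vectors $x$ and $x_0$ are not parallel. The strict Cauchy–Schwarz inequality shows that $x$ has a smaller ratio. ∎

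### 6.2 Proof of Theorem 1

Let $\kappa(\tau)\ge0$ be the supremum in the definition of $\delta_{\rm far}$.

We first prove Item (ii). By Lemma 6 we may assume $\delta<\delta_{\rm far}$. Choose $\tau$ and $\kappa'$ with $\kappa(\tau)<\kappa'<\kappa$. Then $\mathcal E_{\kappa'}(\theta)\ge\chi(\theta)$ for all $\theta$.

When $N/n$ tends to a large constant $\kappa''$, the set $\mathcal X_\tau$ contains $0$ w.h.p. Indeed, the least-norm solution of $\sqrt\tau Gy=-x_0$ has norm below $1$, and we can add a vector of $\ker G$. So $\mathcal E_{\kappa''}(\theta)\ge0>\chi(\theta)$ by Lemma 5. Since $\mathcal E_\kappa(\theta)$ is concave in $\kappa$, we conclude that $\mathcal E_\kappa(\theta)>\chi(\theta)$ for all $\theta$.

Proposition 3 now gives, w.h.p., a point $x\in x_0+\ker A$ with $\Lambda_n(x)<0$. If $|x|_2\le d$, we are done. Otherwise $|x|_1$ and $|x_0|_1$ are both less than $\mu_nd$. The point where the segment $[x_0,x]$ meets $\{|\cdot|_2=d\}$ is then feasible and has a smaller ratio than $x_0$.

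We next prove Item (i). For every $\tau$ we have $\kappa<\kappa(\tau)$, so Proposition 3(i) applies. Its conclusion persists in a neighborhood of $\tau$, because $\|G\|\le C\sqrt n$. By compactness and Lemma 6, for each $R<\infty$ there is $c_0>0$ such that w.h.p.
$$\Lambda_n(x_0+h)\ge c_0|h|_2\quad\text{for all }h\in\ker A\text{ with }|h|_2\le R.\tag{13}$$
If $d<\infty$, we take $R=2d$.

If $d=\infty$, we need (13) with $R=\infty$. Append independent Gaussian columns to $A$, so that it has $n'$ columns and $m/n'\to\delta'\in(\delta_\star,\delta)$. Apply Proposition 3(i) at $\delta'$ with $\tau$ large. By homogeneity, for each $\eta>0$, all kernel vectors of the enlarged matrix satisfy $\|h\|_1\ge(\mu-\eta)\sqrt{n'}\|h\|_2$ w.h.p. These include the vectors of $\ker A$ padded with zeros. Since $n'/n\to\delta/\delta'>1$, we get $|h|_1\ge\mu'|h|_2$ on $\ker A$ for some $\mu'>\mu$. This extends (13) to all large $|h|_2$.

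Now let $|x|_2\le d$, and let $h$ be the projection of $x-x_0$ onto $\ker A$. Then $|h|_2\le R$ and
$$\|x-x_0-h\|_2\le C\|A(x-x_0)\|_2/\sqrt n.$$
The function $\Lambda_n$ is $2$-Lipschitz in $|\cdot|_2$, and $n\Lambda_n(x)$ is the left side of (6). So (13) implies (6).

Finally, let $\|b-Ax_0\|_2\le\epsilon$. Let $x$ solve (1) or (2), and put $r=(\|Ax-b\|_2-\epsilon)_+$. Then $\|A(x-x_0)\|_2\le r+2\epsilon$. For (1), $r=0$ and the left side of (6) is nonpositive. For (2), comparison with $x_0$ shows that the left side is at most $-r^2/(2\lambda)$. Since $Cr-r^2/(2\lambda)\le C^2\lambda/2$, both error bounds follow. ∎

### 6.3 Proof of Theorem 2

Take $X=0$, $\tau=1$ and $d=\infty$. Then $\chi(\theta)=-\mu^2/(4\theta)$, and the stated formula reads $\mathsf K(\delta)^2=\sup_\theta(-4\theta\,\mathcal E_\kappa(\theta))$. Item (i) of Proposition 3 applies for $\mu<\mathsf K(\delta)$, and Item (ii) applies for $\mu>\mathsf K(\delta)$. This proves the convergence.

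To prove (7), let $c$ attain the maximum there. Put $M=\mathbb E(|g|-c)_+^2$ and $s=\sqrt{M/\delta}\in(0,1)$. Stationarity in $c$ gives $\mathbb P(|g|>c)=\delta s$.

Choose $\theta$ with $1-2\theta c=s$, and let $\psi=\phi_\theta^c$. At $\zeta=0$, the functional in the theorem equals $\delta(1-s)^2/c^2$. This is the square of the right side of (7), so it remains to improve on $\zeta=0$.

We have $c\psi'(z)=s^{-1}{\rm sign}(z)(|z|-c)_+-z$, and hence
$$c^2\,\mathbb E\psi'(g)^2=1-\delta=\kappa,\qquad c^2\,\mathbb E\psi''(g)^2=\delta/s-2\delta+1>\kappa.$$
Let $U(t)=\mathbb E\big(\mathbb E[\psi'(B_1)\mid B_t]^2\big)$. Then $U(1)=\kappa/c^2$ and $U'(1-)=\mathbb E\psi''(g)^2>\kappa/c^2$. So $U(t)<\kappa t/c^2$ on some interval $[t_0,1)$. For $\zeta=\eta1_{[t_0,1)}$,
$$\frac d{d\eta}\Big|_{\eta=0}\big[V_\zeta(\psi)+\kappa S(c,\zeta)\big]=\frac12\int_{t_0}^1\Big(U(t)-\frac{\kappa t}{c^2}\Big)dt<0.$$
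Thus a small $\eta>0$ gives a strictly larger value in the supremum. ∎

### 6.4 Proof of Theorem 3

Let $t>0$ attain the minimum that defines $\delta_{\rm DT}$. Then $\delta_{\rm loc}\le\delta_{\rm DT}-t^2\mu^2$. Fix $\delta_1\in(\delta_{\rm loc},\delta_{\rm DT})$ and take $r_0$ from Lemma 6. This $r_0$ works for all $\delta\ge\delta_1$, since adding rows shrinks the kernel.

Suppose that a feasible $x\ne x_0$ of the noiseless problem has ratio at most that of $x_0$. Then $|x-x_0|_2>r_0$ and $|x|_1\le\mu_nd$. By convexity of the $\ell_1$ norm, $\ker A$ then meets
$$\mathcal T=\{h:|h|_2=r_0,\ |x_0+h|_1\le|x_0|_1+\eta\},\qquad\eta=2\mu(d-\sigma),$$
except on an event of vanishing probability. We bound the Gaussian width of $\mathcal T$.

Let $tv$ be the point of $t\,\partial\|\cdot\|_1(x_0)$ nearest to $g$. Put $w=g-tv$ and $h^*=r_0w/|w|_2$. Then $|w|_2^2\to\delta_{\rm DT}$. The function
$$\mathcal B(h)=|x_0+h|_1-|x_0|_1-v\cdot h/n$$
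is nonnegative and $2$-Lipschitz in $|\cdot|_2$. The value $\mathcal B(h^*)$ has a positive limit, because $x_0+h^*$ and $x_0$ have opposite signs on a positive fraction of the support. W.h.p., for all $h\in\mathcal T$,
$$\frac{g\cdot h}n\le r_0|w|_2-\frac{|w|_2}{2r_0}|h-h^*|_2^2-t\,\mathcal B(h)+t\eta\le r_0\sqrt{\delta_{\rm DT}}-c_1+t\eta,$$
where $c_1>0$ does not depend on $\eta$. Gaussian concentration transfers this bound to the expected supremum.

For $d$ close to $\sigma$, Gordon's theorem therefore shows that $\ker A$ misses $\mathcal T$ w.h.p. at some $\delta\in[\delta_1,\delta_{\rm DT})$. Recovery succeeds at this $\delta$, so $\delta_\star\le\delta$ by Theorem 1(ii). This proves Item (i).

For Item (ii), fix a unit vector $y$. Then $h=Gy$ has $|h|_1/|h|_2\to\sqrt{2/\pi}<\mu$. So for every $\delta<1$, the point $x_0+sh$ has a smaller ratio than $x_0$ when $s$ is large, w.h.p. Theorem 1(i) gives $\delta_\star=1$. ∎

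## 7 Conclusions

We have determined the phase transition of global $\ell_1/\ell_2$ minimization for Gaussian measurements of i.i.d. sparse signals, in the proportional regime. Above the threshold, the constrained and penalty models are also stable under noise. Unlike the Donoho–Tanner curve, the threshold involves the amplitudes of the signal and the radius of the ball. The ball was introduced to guarantee that minimizers exist, and a tight enough ball also guarantees a strict gain over $\ell_1$.

We have not evaluated the variational formula numerically. It remains open whether a polynomial-time algorithm, such as the parameterized proximal-gradient method of [25], recovers the signal down to $\delta_\star$.
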